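# Bits with Deadlines: Delay, Data Rate, and LQG Performance over Noiseless Multipath Networks, to Within a Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output feedback control of a linear time-invariant plant with Gaussian noise, when one sensor reaches one actuator along noiseless digital paths with different known constant delays. Rates are average lengths of prefix-free words, the nodes share randomness, and the plant meets steady-state LQG conditions. For $m$ parallel links, a finite-dimensional convex program bounds the quadratic cost from below. Its value is approached once $1+p(1+\log_2 m)$ bits per sample are added to the fastest link alone, where $p$ is the number of control inputs. This overhead does not depend on the dynamics, the delays or the rates. An example with a vector measurement shows that $\frac12\log_2(3m/4)$ bits can be needed. For an arbitrary network with relays and min-cut $C$, control is shown to be equivalent to delivering bit streams by deadlines that the same program prescribes. The equivalence holds up to an extra link, as fast as the fastest path, whose rate is $O(\log(2+C))$ per control input or measured output.

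## I. INTRODUCTION

Delay and limited data rate both degrade a networked control system (NCS), and one can often be traded for the other. A sensor may have a narrow fast path to the actuator and a wide slow one. The designer then needs to know how many bits the loop requires and how soon each of them is due.

For a single channel the required number of bits is well understood. The rate needed for mean square stability is found in [3]. For a quadratic cost, [4], [5] bound the average rate from below by directed information, and come within about 1.25 bits of the bound for single-input single-output plants. Multivariable plants are treated by semidefinite programming in [6], [7] and by entropy-power arguments in [8]. Side information and multiple sensors are considered in [9], [10].

Barforooshan, Østergaard and Derpich [1] bring transmission delay into this theory. They derive the lower bound for a constant delay and evaluate it by moving the delay into the plant. The sequel [2] also allows a random delay known to the encoder, still with one channel and one average rate.

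Unequal delays cannot be moved into the plant. A word on a slow path must be formed before the sensor knows the words that will overtake it, so the sensor does not know what the actuator will lack when that word arrives. Combinations of fast coarse and slow accurate signaling are analyzed in [11] for scalar models with bounded disturbances. Sahai and Mitter [12] show that stabilization is equivalent to carrying bit streams with different reliability requirements. We know of no earlier characterization of the LQG rate region for links of unequal delay, and of no counterpart of [12] for quadratic cost over networks with delays.

In this paper, both are obtained up to a logarithmic number of bits, for noiseless links with constant delays, average rate constraints and shared randomness. Let $c_k$ be the number of bits per sample delivered within $k$ steps. A convex program assigns a cost $\mathcal D(c)$ to the sequence $c$. The contributions are the following.

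1. Over $m$ parallel links no code has cost below $\mathcal D(c)$, and $\mathcal D(c)$ is approached after $1+p(1+\log_2m)$ bits are added to the fastest link (Theorem 4.1). For two links and one control input the overhead is 3 bits.
2. A network with arbitrary relays attains cost $D$ if and only if it can deliver bits according to some $c$ with $\mathcal D(c)\le D$, up to an extra fast link in each direction of the implication. The rate of that link is logarithmic in the min-cut (Theorem 4.2).
3. The overhead needed to attain $\mathcal D(c)$ cannot be of smaller than logarithmic order (Theorem 4.3).

The main tool is a positional code. The leading digits of a control value are computed early and sent on slow links. The last digits and the carries are sent on the fast link. Run in reverse, the code embeds bits in a Gaussian disturbance. It builds on dithered quantization [4], [13] and on modulo-lattice binning and precoding [14]. Embedding messages in a simulated source is an idea from [12], [15], and the covariance parametrization extends that of [6].

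Section II fixes the notation and Section III states the problem. Section IV gives the results, Section V works out an example, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

Time is $t\in\mathbb N_0$, and $v^t=(v_0,\dots,v_t)$. Signals are zero at negative times. The $i$-th entry of $v_t$ is $v_{t,i}$. We write $\log$ for the base-2 logarithm, $\{x\}=x-\lfloor x\rfloor$, and $P\oplus Q$ for a block diagonal matrix. Entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $I$. A *conditional covariance under* $P$ refers to a Gaussian vector with covariance $P$. It is a Schur complement, and hence is concave and nondecreasing in $P$.

Three standard facts are used [16], [17].

- **(P1)** A word $M$ in a prefix-free set determined by $\mathcal G$ has expected length at least $\mathsf H(M\mid\mathcal G)$. Every probability mass function (pmf) $\pi$ has a prefix-free code with lengths $\lceil-\log\pi\rceil$.
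- **(P2)** $\mathsf h(\zeta\mid\mathcal G)\le\frac12\log\det(2\pi e\,\mathbb E\zeta\zeta^T)$.
- **(P3)** If $S$ is scalar and $a$ is Gaussian and independent of $(S,\mathcal G)$, then $4^{\mathsf h(S+a\mid\mathcal G)}\ge4^{\mathsf h(S\mid\mathcal G)}+4^{\mathsf h(a)}$.

## III. PROBLEM STATEMENT AND SETUP

The plant is
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=C_yx_t,\qquad z_t=C_zx_t+D_zu_t,\tag{1}$$
with $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$. Measurement noise is included in the state.

**Assumption 3.1.** The $w_t$ are independent standard Gaussian vectors. There are $X,\Pi\succeq0$ with $\Lambda=B^TXB+D_z^TD_z\succ0$, $C_y\Pi C_y^T\succ0$ and
$$X=A^TXA+C_z^TC_z-K^T\Lambda K,\qquad K=-\Lambda^{-1}(B^TXA+D_z^TC_z),$$
$$\Pi=A(\Pi-LL^T)A^T+B_wB_w^T,\qquad L=\Pi C_y^T(C_y\Pi C_y^T)^{-1/2}.$$
The matrix $A+BK$ is stable. The state $x_0$ is zero-mean Gaussian with covariance $\Pi$ and is independent of $w$.

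These are the two LQG Riccati equations, with the Kalman filter started in steady state. The plant may be unstable or non-minimum phase.

A network $\mathcal N$ is a finite directed multigraph with a sensor node and an actuator node. Link $e$ has delay $h_e\in\mathbb N_0$ and rate $R_e>0$. The minimum total rate of a sensor–actuator cut is $C$.

**Assumption 3.2.** The zero-delay links form no cycle and contain a path from the sensor to the actuator.

**Remark 3.1.** The second condition is a normalization. Shift each node's clock by its least delay from the sensor, and move the delay of the fastest path into the plant as in [1]. Assumption 3.1 refers to the resulting plant. Thus "zero delay" means "as fast as the fastest path."

All nodes know a random element $\Omega$, independent of $(x_0,w)$. At each time they act in a fixed order compatible with the zero-delay links. A node reads its arriving words in a fixed order and then sends one binary word on each outgoing link. A *code* must satisfy the following conditions.

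- Each word sent is a function of $\Omega$, the words the node has read and, at the sensor, $y^t$.
- Each word lies in a prefix-free set determined by $\Omega$ and the words its receiver has read before it. This set may consist of the empty word.
- The upper limit of the time-averaged expected word length on link $e$ is at most $R_e$.
- The control $u_t$ is a function of $(Y^t,\Omega)$, where $Y_t$ lists the words read by the actuator at time $t$.

A code is *stable* if $\sup_t\mathbb E\|x_t\|^2<\infty$. The quantity of interest is
$$D_{\rm op}(\mathcal N)=\inf_{\text{stable codes}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|z_t\|^2,\tag{2}$$
with $\inf\emptyset=\infty$. For parallel sensor–actuator links with delays $0=h_1<\dots<h_m$ we write $D_{\rm op}(R_1,\dots,R_m)$. The network $\mathcal N+\Gamma$ has one extra zero-delay sensor–actuator link of rate $\Gamma$, which is read last.

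**Definition 3.1.** A *profile* is a bounded nondecreasing sequence $c=(c_0,c_1,\dots)$ of nonnegative numbers, with limit $c_\infty$. The profile of parallel links is $c_k=\sum_{l:\,h_l\le k}R_l$.

**Definition 3.2.** Let $c$ be an integer-valued profile. Suppose that at each time the sensor receives $c_\infty$ fresh fair bits in place of $y_t$. The network *carries* $c$ if some code lets the actuator recover the first $c_k$ of these bits within $k$ steps, with probability one, for every $k$ and every time.

Definition 3.2 does not involve the plant. With a single deadline it is a form of the delay-constrained unicast problem of [18].

## IV. MAIN RESULTS

We first reduce the cost to an estimation error. The Kalman filter is
$$\hat x_t=A\hat x_{t-1}+Bu_{t-1}+Lv_t,\qquad v_t=(C_y\Pi C_y^T)^{-1/2}\big(y_t-C_y(A\hat x_{t-1}+Bu_{t-1})\big).\tag{3}$$
The innovations $v_t$ are independent standard Gaussian vectors that do not depend on the controls. The error $x_t-\hat x_t$ is independent of $(v^t,\Omega)$. Under any code, $y^t$ and $v^t$ determine each other given $\Omega$. The sensor can therefore compute $v^t$, $u^t$ and every word sent up to time $t$.

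Completing the square shows that the cost of a stable code is
$$D_{\inf}+\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,(u_t-K\hat x_t)^T\Lambda(u_t-K\hat x_t),\tag{4}$$
where $D_{\inf}=\operatorname{tr}(B_w^TXB_w)+\operatorname{tr}(\Lambda K(\Pi-LL^T)K^T)$.

Let the $\nu$ columns of $\Xi$ be an orthonormal basis of the reachable subspace of $(A,L)$. Put $\bar A=\Xi^TA\Xi$, $\bar L=\Xi^TL$ and $\Theta=\Xi^TK^T\Lambda K\Xi$. Then $(\bar A,\bar L)$ is controllable, and
$$\hat x_t=\Xi\xi_t+\sum_{s<t}A^{t-1-s}Bu_s,\qquad \xi_t=\bar A\xi_{t-1}+\bar Lv_t.\tag{5}$$

To keep track of the age of information, define
$$s_t^{(N)}=(\xi_{t-N},v_{t-N+1},\dots,v_t).$$
We call $v_{t-k}$ the *block of age* $k$. For $N\ge1$ we have $s_t^{(N)}=(s_{t-1}^{(N-1)},v_t)$ and $s_t^{(N-1)}=F_Ns_t^{(N)}$, where $F_N=[\bar A\ \ \bar L]\oplus I_{(N-1)q}$.

Let $P_N$ be a covariance matrix of the size of $s_t^{(N)}$. It will represent the actuator's estimation error. Define $P_{j-1}=F_jP_jF_j^T$ for $j=N,\dots,1$. For $k<N$, let $V_k(P_N)$ be the conditional covariance under $P_N$ of the block of age $k$, given all entries to its left. Set
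$$J_k(P_N)=-\tfrac12\log\det V_k(P_N),\qquad J_\infty(P_N)=\tfrac12\log\frac{\det P_{N-1}}{\det P_N}.$$
For a profile $c$, define $\mathcal D(c)=\sup_{N\ge1}\mathcal D_N(c)$, where
$$\begin{aligned}\mathcal D_N(c)=\inf_{P_N}\ \ &D_{\inf}+\operatorname{tr}(\Theta P_0)\\ \text{subject to }\ &0\prec P_N\preceq P_{N-1}\oplus I_q,\\ &J_k(P_N)\le c_k,\quad k\in\{0,\dots,N-1,\infty\}.\end{aligned}\tag{6}$$

This program is convex. If $P_N$ satisfies the matrix constraint and $N\ge2$, then so does $P_{N-1}$, and for $k<N-1$,
$$0\le J_k(P_{N-1})\le\min\{J_k(P_N),J_{k+1}(P_N)\},\qquad J_\infty(P_{N-1})\le J_\infty(P_N).\tag{7}$$
These facts are proved in Appendix A. In particular, $\mathcal D_N(c)$ is nondecreasing in $N$.

The lower bound applies to more than digital codes. In a *causal scheme*, $Y_t$ is any function of $y^t$, $\Omega$ and further independent noise, and $u_t$ is a function of $(Y^t,\Omega)$. Equation (4) still holds. For $k\in\mathbb N_0\cup\{\infty\}$,
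$$\sum_{t<T}I(v^t;Y_t\mid Y^{t-1},v^{t-k-1},\Omega)=\sum_{s<T}I\big(v_s;Y^{\min(s+k,T-1)}\mid v^{s-1},\Omega\big).\tag{8}$$
Indeed, $v_s$ is independent of $(v^{s-1},Y^{s-1},\Omega)$. By the chain rule, both sides therefore equal the sum of $I(v_s;Y_t\mid v^{s-1},Y^{t-1},\Omega)$ over $0\le s\le t<T$ with $t-s\le k$. Decompositions of this kind are discussed in [19].

Let $I_k$ be the upper limit of (8) divided by $T$. For a code, (8) is the directed information from $y$ to $Y$ given $\Omega$, minus its version with delay $k+1$ in the sense of [1].

**Lemma 4.1.** Every code satisfies $\limsup_T\frac1T\mathsf H(Y^{T-1}\mid\Omega)\le C$, and hence $I_k\le C$. Over parallel links with profile $c$, it satisfies $I_k\le c_k$.

The proof is in Appendix B. The next lemma passes from $I_k$ to the program. It assumes no stationarity.

**Lemma 4.2.** Consider a stable causal scheme with cost at most $D<\infty$ and $\bar I=\sup_{k<\infty}I_k<\infty$. Let $e_t^{(N)}=s_t^{(N)}-\mathbb E[s_t^{(N)}\mid Y^t,\Omega]$. Along some sequence $\mathcal T$ of horizons, all the limits
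$$P_N=\lim_{T\in\mathcal T}\frac1T\sum_{t<T}\mathbb E\,e_t^{(N)}e_t^{(N)T}$$
exist. The numbers $c_k^*=\lim_NJ_k(P_N)$ form a profile with $c_k^*\le I_k$. Each $P_N$ is feasible for $\mathcal D_N(c^*)$, and $\mathcal D(c^*)\le D$.

*Proof.* By (5) and stability, $e_t^{(N)}$ has bounded second moments. A diagonal argument gives $\mathcal T$, and $P_{N-1}=F_NP_NF_N^T$. Estimating $s_t^{(N)}$ from $(Y^{t-1},\Omega)$ gives the error $(e_{t-1}^{(N-1)},v_t)$. Hence $P_N\preceq P_{N-1}\oplus I$, and by induction $P_N\preceq P_0\oplus I$. By (4) and (5), $D_{\inf}+\operatorname{tr}(\Theta P_0)\le D$.

Fix $k<N$. Take the linear map that gives, under $P_N$, the residual of the block of age $k$ after regression on the entries to its left. Apply it to $e_t^{(N)}$ and call the result $\zeta_t$. Then $\zeta_t$ is $v_{t-k}$ minus a function of $(v^{t-k-1},Y^t,\Omega)$. For $t\ge k$, (P2) gives
$$I(v_{t-k};Y^t\mid v^{t-k-1},\Omega)\ge-\tfrac12\log\det\mathbb E\,\zeta_t\zeta_t^T.$$
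The time average of $\mathbb E\,\zeta_t\zeta_t^T$ tends to $V_k(P_N)$ along $\mathcal T$. Jensen's inequality and (8) yield $J_k(P_N)\le I_k$.

Let $\Sigma_N$ be the leading $\nu\times\nu$ block of $P_N$. Under $P_{N+\nu}$, consider the conditional covariance of the $\nu$ oldest innovation blocks given the leading block. It is at most $I$, and its determinant is at least $4^{-\nu\bar I}$. It is therefore at least $4^{-\nu\bar I}I$. Consequently
$$\Sigma_N\succeq4^{-\nu\bar I}\sum_{j<\nu}\bar A^j\bar L\bar L^T(\bar A^T)^j\succ0,$$
uniformly in $N$. Since $\det P_N=\det\Sigma_N\prod_{k<N}\det V_k(P_N)$, we get $P_N\succ0$. By (7), $c^*$ is a profile and $J_k(P_N)\le c_k^*\le I_k$.

Finally,
$$\sum_{j=1}^NJ_\infty(P_j)=\tfrac12\log\frac{\det P_0}{\det\Sigma_N}+\sum_{k<N}J_k(P_N)\le O(1)+Nc_\infty^*.$$
The terms on the left are nondecreasing by (7), so each is at most $c_\infty^*$. ∎

For achievability, we first turn a feasible matrix into a linear Gaussian control law. Order the scalar controls $u_{t,i}$ by time and then by index. Let $u_{<}$ denote those that precede $u_{t,i}$.

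**Lemma 4.3.** Let $c_{\bar h}=c_\infty$, $N>\bar h$ and $D>\mathcal D_N(c)$, and put $\varepsilon=\bar hc_\infty/(N-\bar h)$. There is a stable causal control law with cost at most $D$, with $(v,u)$ zero-mean and jointly Gaussian, that has the following property. Define
$$\tau_{t,i}^2=\operatorname{Var}(u_{t,i}\mid u_<,v^t),\qquad\sigma_{t,i,k}^2=\begin{cases}\operatorname{Var}(u_{t,i}\mid u_<,v^{t-k-1}),&k<\bar h,\\ \operatorname{Var}(u_{t,i}\mid u_<),&k=\bar h.\end{cases}$$
Then $\tau_{t,i}>0$, the limits $\iota_{i,k}=\lim_t\log(\sigma_{t,i,k}/\tau_{t,i})$ exist, and
$$0\le\iota_{i,0}\le\dots\le\iota_{i,\bar h},\qquad\sum_{i=1}^p\iota_{i,k}\le c_k+\varepsilon.\tag{9}$$

*Proof.* Take a feasible $P_N$ with objective below $D$. For $k\le j$ put $\Psi_{j,k}=\sum_{l<k}J_l(P_j)$. This is half the log-determinant of the trailing $kq\times kq$ block of $P_j^{-1}$. The increments $\Psi_{j,\bar h}-\Psi_{j-1,\bar h}$, for $\bar h<j\le N$, sum to at most $\bar hc_\infty$. Fix a $j$ whose increment is at most $\varepsilon$.

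Write $P=P_j$, $P^-=P_{j-1}\oplus I$ and $G=(P^{-1}-(P^-)^{-1})^{1/2}$. With independent standard Gaussian noise $\eta_t$ and $\hat s_{-1}=0$, define
$$\hat s_t^-=(F_j\hat s_{t-1},0),\qquad r_t=G(s_t^{(j)}-\hat s_t^-)+\eta_t,\qquad\hat s_t=\hat s_t^-+PGr_t.$$
We have $(I-PG^2)P^-(I-PG^2)^T+PG^2P=P$. By induction, $s_t^{(j)}-\hat s_t^-$ and $s_t^{(j)}-\hat s_t$ have covariances at most $P^-$ and $P$, respectively.

For $k<\bar h$, let $G_k$ consist of the last $(k+1)q$ columns of $G$. Let $\Upsilon_k$ be the conditional covariance under $P^-$ of the last $k+1$ blocks given the others. Then
$$I(v^t;r_t\mid r^{t-1},v^{t-k-1})\overset{(a)}\le\tfrac12\log\det(I+G_k\Upsilon_kG_k^T)\overset{(b)}=\Psi_{j,k+1}-\Psi_{j-1,k}\overset{(c)}\le c_k+\varepsilon.\tag{10}$$
For (a), the other blocks of $s_t^{(j)}-\hat s_t^-$ are functions of the conditioning. Subtract the regression on them computed under $P^-$, and apply (P2). Step (b) holds because $\Upsilon_k^{-1}$ and $\Upsilon_k^{-1}+G_k^TG_k$ are the trailing blocks of $(P^-)^{-1}$ and $P^{-1}$. For (c), the expression equals $J_k(P_j)+\sum_{l<k}[J_l(P_j)-J_l(P_{j-1})]$, and (7) and the choice of $j$ apply. In the same way,
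$$I(v^t;r_t\mid r^{t-1})\le\tfrac12\log\det(I+GP^-G)=J_\infty(P_j)\le c_\infty.\tag{11}$$

Now apply the control
$$u_t=K\hat x_t-K\Xi F_1\cdots F_j(s_t^{(j)}-\hat s_t)+\eta_t',$$
where $\eta'$ is independent white Gaussian noise with covariance $\delta I$, $\delta>0$. The law is stable because $A+BK$ is stable. By (4), its cost is at most $D$ for small $\delta$. By (5), $u^t$ is a function of $r^t$ and $\eta'$, and $\eta'$ is independent of $(v,r)$. The right side of (8) obeys the data processing inequality. Hence (10) and (11) hold on time average with $u$ in place of $r$. By the chain rule, the time average of $\sum_i\log(\sigma_{t,i,k}/\tau_{t,i})$ is at most $c_k+\varepsilon$.

The process $u$ is the output of a time-invariant filter driven from time 0 by the white input $(v,\eta,\eta')$. Conditioning additionally on the input at time 0 turns each conditional variance at time $t+1$ into its value at time $t$. These variances are thus nondecreasing in $t$. They are bounded above by stability and below by $\delta$, so they converge. This proves (9). ∎

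The code will correct each early digit by a carry. The next lemma bounds the cost of one carry.

**Lemma 4.4.** Let $\mathbb E(b-a)^2\le\epsilon^2$, and let $U$ be uniform on $[0,1)$ and independent of $(a,b)$. Put
$$\kappa=\lfloor b+U\rfloor-\lfloor a+U\rfloor,\qquad f=\{b+U\}.$$
There is a pmf $\pi(\cdot\mid f)$ on $\mathbb Z$, depending only on $\epsilon$ and $f$, with $\mathbb E[-\ln\pi(\kappa\mid f)]\le2\epsilon$.

*Proof.* The case $\epsilon=0$ is trivial. Otherwise let $\mathrm d(x)$ be the distance from $x$ to $[0,1]$, and define
$$\varphi(x)=\frac{e^{-2\mathrm d(x)/\epsilon}}{1+\epsilon},\qquad\pi(\kappa\mid f)=\frac{\varphi(f+\kappa)}{\sum_{j\in\mathbb Z}\varphi(f+j)}.$$
Since $\varphi$ is a density and $f$ is uniform, the denominator has mean 1. Its logarithm thus has mean at most 0.

Also $f+\kappa=(b-a)+\{a+U\}$, where $\{a+U\}$ is uniform and independent of $(a,b)$. Integration gives $\mathbb E[\mathrm d(f+\kappa)\mid a,b]\le(b-a)^2/2$. Hence $\mathbb E[-\ln\varphi(f+\kappa)]\le\ln(1+\epsilon)+\epsilon\le2\epsilon$. ∎

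**Lemma 4.5.** There is a control sequence, computable causally by the sensor, such that $(v,u)$ has the same second moments as in Lemma 4.3 and the following holds. Fix $t$ and any integers $0=n_{i,-1}\le n_{i,0}\le\dots\le n_{i,\bar h}$. Let
$$\mathcal A_i=\{\bar h\}\cup\{0\le k<\bar h:\ n_{i,k+1}>n_{i,k}\}.$$
The actuator can compute $u_t$ from $\Omega$, $u^{t-1}$ and the following data:

1. for each $k\le\min(\bar h,t)$, a *string of deadline* $k$ with $\sum_i(n_{i,k}-n_{i,k-1})$ bits, which the sensor can compute at time $t-k$;
2. a prefix-free *carry word*, which the sensor can compute at time $t$, of expected length at most
$$1+\beta\sum_{i=1}^p\sum_{k\in\mathcal A_i}\frac{\sigma_{t,i,k}}{\tau_{t,i}}\,2^{-n_{i,k}},\qquad\beta=\frac1{\sqrt3\,\ln2}<0.833.\tag{12}$$

*Proof.* Treat the entries $u_{t,i}$ in order and drop the indices $t,i$. All dithers $U,U_k$ are independent uniform variables on $[0,1)$, contained in $\Omega$ and fresh for each entry.

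*Quantization.* Take the linear function of $(u_<,v^t)$ that gives the conditional mean of $u$ in Lemma 4.3. Evaluate it at the actual signals and call the value $\tilde u$. With $\Delta=\sqrt{12}\,\tau$, set
$$u=\Delta\big(\lfloor\tilde u/\Delta+U\rfloor-U+\tfrac12\big).$$
The error $u-\tilde u$ has mean 0 and variance $\tau^2$, and is independent of $v$ and $u_<$. By induction, all second moments of $(v,u)$ are those of Lemma 4.3. Stability and cost are therefore unchanged.

*Digits.* Put $\Delta_k=2^{n_k}\Delta$. Linear regression gives, for each $k\in\mathcal A$,
$$u=S_k+Q_k+E_k,\qquad\mathbb EE_k^2=\sigma_k^2.$$
Here $S_k$ is linear in $v^{t-k-1}$, $Q_k$ is linear in $u_<$, and $S_{\bar h}=0$. The digit of deadline 0 is $\lfloor\tilde u/\Delta+U\rfloor\bmod2^{n_0}$. For $k\in\mathcal A\setminus\{\bar h\}$, the digit of deadline $k+1$ is
$$\lfloor S_k/\Delta_k+U_k\rfloor\bmod2^{n_{k+1}-n_k}.$$
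It is available at time $t-k-1$, and it is zero if that time is negative. For $k\in\mathcal A$, the carry is
$$\kappa_k=\lfloor(u-Q_k)/\Delta_k+U_k\rfloor-\lfloor S_k/\Delta_k+U_k\rfloor.$$

*Decoding.* The digit of deadline 0 reveals $u$ modulo $\Delta_0$. Suppose that $u$ is known modulo $\Delta_k$ for some $k\in\mathcal A$. The actuator knows $Q_k$, so it knows $f_k=\{(u-Q_k)/\Delta_k+U_k\}$. Moreover,
$$u=Q_k+\Delta_k\big(f_k+\kappa_k+\lfloor S_k/\Delta_k+U_k\rfloor-U_k\big).$$
If $k<\bar h$, then $\kappa_k$ and the digit of deadline $k+1$ reveal $u$ modulo $\Delta_{k+1}$. If $k=\bar h$, the floor term is zero and $\kappa_k$ reveals $u$. For $k\notin\mathcal A$ nothing is needed, since $\Delta_{k+1}=\Delta_k$.

*Length.* The control $u$ does not depend on $U_k$. Lemma 4.4 therefore applies with $a=S_k/\Delta_k$, $b=(u-Q_k)/\Delta_k$ and $\epsilon=\sigma_k/\Delta_k$. Each $f_k$ is determined by the actuator's data and the preceding carries. Hence the product of the $\pi(\kappa_k\mid f_k)$ over all $i$ and $k$ is a pmf on tuples of carries, known at both ends. Encoding the tuple by (P1) gives (12). ∎

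We can now characterize the trade-off for parallel links.

**Theorem 4.1.** Let Assumption 3.1 hold. Consider parallel links with delays $0=h_1<\dots<h_m$, rates $R_1,\dots,R_m$ and profile $c$. Put
$$\mu=\min\Big\{m,\ 1+\frac2p\sum_{l\ge2}R_l\Big\},\qquad\gamma=1+p(1+\log\mu).$$
Then, for every $N>h_m(1+10c_\infty)$,
$$D_{\rm op}(R_1+\gamma,R_2,\dots,R_m)\ \le\ \mathcal D_N(c)\ \le\ \mathcal D(c)\ \le\ D_{\rm op}(R_1,\dots,R_m).\tag{13}$$

*Proof.* The last inequality follows from Lemmas 4.1 and 4.2, since $c^*\le c$.

For the first, take $D>\mathcal D_N(c)$ and apply Lemma 4.3 with $\bar h=h_m$. Then $\varepsilon\le0.1$. Choose $\ell_{i,k}\ge\iota_{i,k}$, nondecreasing in $k$, with $\sum_i\ell_{i,k}=c_k+\varepsilon$. This can be done downward from $k=\bar h$, because
$$\sum_i\iota_{i,k}\le c_k+\varepsilon\le\sum_i\ell_{i,k+1}.$$
For $k\ge1$, we have $\ell_{i,k}=\ell_{i,k-1}$ unless $k$ is a link delay.

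For each $t$, take a fresh uniform $\theta\in[0,1)$ from $\Omega$. Use Lemma 4.5 with
$$n_{i,k}=\lfloor\ell_{i,k}+\log\mu+\theta\rfloor,$$
so that $\mathbb En_{i,k}=\ell_{i,k}+\log\mu$. For $l\ge2$, send the string of deadline $h_l$ on link $l$ at time $t-h_l$. Its expected length is exactly $R_l$. Link 1 takes the string of deadline 0, of expected length $R_1+\varepsilon+p\log\mu$, followed by the carry word. It is read last. All other strings are empty.

It remains to bound (12). For real $x$, the variable $2^{x-\lfloor x+\theta\rfloor}$ is less than 2, and its mean is $2^{\{x\}}(1-\{x\}/2)<1.062$. At most $m$ values of $k$ can belong to $\mathcal A_i$. For $k<\bar h$ we also have $\Pr(k\in\mathcal A_i)\le\ell_{i,k+1}-\ell_{i,k}$. Therefore
$$\mathbb E\sum_i\sum_{k\in\mathcal A_i}2^{\ell_{i,k}-n_{i,k}}\le\frac1\mu\min\{1.062\,pm,\ 1.062\,p+2(c_\infty-c_0)\}\le1.062\,p.$$
The carry word has average length at most $1+0.885p$. The excess rate on link 1 is at most $1.1+p(\log\mu+0.885)\le\gamma$. ∎

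Thus the rate vectors that attain cost $D$ lie in the convex set $\{\mathcal D_N(c)\le D\}$. Every vector with $\mathcal D_N(c)<D$ attains $D$ after $\gamma$ bits are added to its first entry.

In a general network, relays may combine and re-encode what they receive, and no profile is given in advance. The next theorem shows that the network still matters only through the profiles it carries, up to a logarithmic overhead.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold, and put
$$\Gamma_1=1+p\big(2+\log(1+C/p)\big),\qquad\Gamma_2=2+q\big(3+\log(1+C/q)\big).$$

1. If $\mathcal N$ carries an integer profile $c$, then $D_{\rm op}(\mathcal N+\Gamma_1)\le\mathcal D(c)$.
2. If a stable code over $\mathcal N$ has cost at most $D<\infty$, then $\mathcal N+\Gamma_2$ carries an integer profile $c$ with $\mathcal D(c)\le D$.

*Proof of 1.* An integer profile is constant from some index $\bar h$ on. The entropy bound of Lemma 4.1 gives $c_\infty\le C$. Take $D>\mathcal D(c)$, and apply Lemma 4.3 with $N$ so large that $\varepsilon<1$. Use Lemma 4.5 with
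$$n_{i,k}=\lfloor\iota_{i,k}\rfloor+g,\qquad g=\lceil\log(1+C/p)\rceil.$$
The extra link takes $pg$ bits of the string of deadline 0, and the carry word.

At time $s$ the sensor lists the rest of that string, followed by the strings of deadline $k$ for $u_{s+k}$, $k=1,\dots,\bar h$. By (9), the number of listed bits due within $k$ steps is $\sum_i\lfloor\iota_{i,k}\rfloor\le c_k$. Pad the list to length $c_\infty$ and add fresh shared fair bits modulo 2. The result is a stream of independent fair bits, which $\mathcal N$ delivers on time and within its rates.

Write $g=\log(1+C/p)+f$ with $0\le f<1$. Since $\sum_i|\mathcal A_i|\le p+C$, the extra link needs rate at most
$$pg+1+\beta(p+C)2^{1-g}=1+p\big(\log(1+C/p)+f+2\beta2^{-f}\big)\le\Gamma_1.\qquad∎$$

*Proof of 2.* The sensor will build a synthetic innovation sequence from the source bits. It will compute the corresponding measurements by (3) and feed them to the given code.

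*Step 1: the profile.* By Lemma 4.1, $I_k\le C$. Take $\mathcal T$, $P_N$ and $c^*$ from Lemma 4.2. Choose $\bar h$, and then $N\ge1$, such that
$$c_{\bar h}^*\ge c_\infty^*-\tfrac12,\qquad J_k(P_{N+k})\ge c_k^*-\tfrac12\quad(k\le\bar h).$$
Let $4^{-\lambda_{i,k}}$ be the conditional variance under $P_{N+k}$ of entry $i$ of the block of age $k$, given all entries to its left. Then $\lambda_{i,k}\ge0$ and $\sum_{i=1}^q\lambda_{i,k}=J_k(P_{N+k})\le C$. This entry has the same position for every $k$, and $P_{N+k+1}\preceq P_{N+k}\oplus I$. Hence $\lambda_{i,k}$ is nondecreasing in $k$.

Put $g=\lceil\log(1+C/q)\rceil\ge1$, $n_{i,-1}=0$, and
$$n_{i,k}=\max\{0,\lceil\lambda_{i,k}\rceil-g\},\qquad c_k=qg+1+\sum_in_{i,\min(k,\bar h)}.$$
Then $c\ge c^*$, so $\mathcal D(c)\le D$. Also $\sum_in_{i,\bar h}\le C$. The first $qg+1$ source bits of each step go directly over the extra link.

Applying the regressions that define $\lambda_{i,k}$ to $e_{s+k}^{(N+k)}$ gives
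$$v_{s,i}=S_{s,i,k}+Q_{s,i,k}+E_{s,i,k},\qquad\lim_{T\in\mathcal T}\frac1T\sum_{s<T-k}\mathbb EE_{s,i,k}^2=4^{-\lambda_{i,k}}.\tag{14}$$
Here $S_{s,i,k}$ depends only on entries of $v$ that precede $v_{s,i}$, and $Q_{s,i,k}$ is known to the actuator at time $s+k$.

*Step 2: embedding.* Drop the indices $s,i$. A standard Gaussian variable can be written as $v=W(2Z-1)$. Here $Z$ is uniform on $[0,1)$, and $W$ is the norm of an independent standard Gaussian vector in $\mathbb R^3$. In particular, $\mathbb EW^{-2}=1$. Let $W$ and uniform dithers $U_k$ be shared, fresh for each entry, and independent of the randomness of the given code. For each $k$ with $n_k>n_{k-1}$, define
$$d_k=\Big\lfloor\frac{2^{n_k}(v-S_k)}{2W}+U_k\Big\rfloor\bmod2^{n_k-n_{k-1}}.$$

Fix the shared variables and the preceding entries of $v$, and regard $Z$ as a point of $\mathbb R/\mathbb Z$. Then $d_k$ cycles through its values on consecutive arcs of length $2^{-n_k}$. The later digits have period $2^{-n_k}$, so they have the same distribution on each such arc. The digits are therefore independent and uniform, whatever the offsets.

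The sensor can thus reverse the order of sampling. It sets $d_k$ equal to fresh source bits of deadline $k$, and draws $Z$ uniformly from the points having these digits. The joint law of all variables is unchanged. In particular, the synthetic $v$ is exactly white and Gaussian, and $(v,W)$ is independent of the dithers and of the given code's randomness. That code keeps its word lengths in distribution, and (14) remains valid.

*Step 3: recovery.* Put $a=2^{n_k}(v-S_k)/(2W)$ and $b=2^{n_k}Q_k/(2W)$. At time $s+k$ both ends know $b$. The carry $\kappa=\lfloor b+U_k\rfloor-\lfloor a+U_k\rfloor$ then reveals $d_k$ exactly. Apply Lemma 4.4 conditionally on $W$, and then the Cauchy–Schwarz inequality:
$$\mathbb E[-\ln\pi(\kappa\mid f)]\le2^{n_k}\,\mathbb E\big[W^{-1}\mathbb E[E_k^2\mid W]^{1/2}\big]\le2^{n_k}(\mathbb EE_k^2)^{1/2}.$$
By (14), the time average of this bound is at most $2^{n_k-\lambda_k}+o(1)\le2^{1-g}+o(1)$ along $\mathcal T$.

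There are at most $C$ carries per step. Encode them jointly by (P1). Writing $g=\log(1+C/q)+f'$ with $0\le f'<1$, the extra link needs rate at most
$$qg+2+\frac{2^{1-g}C}{\ln2}+o(1)\le2+q\big(\log(1+C/q)+f'+2.89\cdot2^{-f'}\big)+o(1)\le\Gamma_2-0.11+o(1).$$

*Step 4: restarting.* These bounds hold along $\mathcal T$, so we run the scheme in frames. Fix $\delta>0$ and a large $T\in\mathcal T$, and use frames of length $\lceil(1+\delta)T\rceil$. In the first $T$ steps of each frame, run the given code from its start with fresh randomness. Words that would arrive after these steps are left empty, and the original links are idle for the rest of the frame. For large $T$, every link $e$ then has rate at most $R_e$.

Embed the source bits of the first $T-\bar h$ steps, and draw $v$ at random in the next $\bar h$ steps. Send all bits that were not embedded directly over the extra link. This adds at most $C\delta+o(1)$ to its rate. Small $\delta$ and large $T$ keep the total below $\Gamma_2$. ∎

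**Corollary 4.1.** Under Assumptions 3.1 and 3.2, let $D>D_{\rm op}(\mathcal N)$. Add zero-delay sensor–actuator links of total rate
$$\Gamma_2+1+p\big(2+\log(1+(C+\Gamma_2)/p)\big).$$
Then cost $D$ is attained by a layered design: the linear quantized controller of Lemma 4.5, on top of a network code whose only task is to deliver bits by their deadlines.

*Proof.* Apply part 2 of Theorem 4.2 to a code with cost below $D$. Then apply part 1 to $\mathcal N+\Gamma_2$, whose min-cut is $C+\Gamma_2$. ∎

The last result shows that a logarithmic overhead is necessary for attaining $\mathcal D(c)$.

**Theorem 4.3.** Let $m\ge2$ and $R>0$, and take parallel links with $h_l=l-1$ and $R_l=R$. There is a plant satisfying Assumption 3.1, with $p=1$ and $q=m$, for which $\mathcal D(c)\le1$ and
$$D_{\rm op}(R+\gamma',R,\dots,R)\ge m(1-4^{-R})\,4^{-\gamma'}\qquad\text{for all }\gamma'\ge0.$$

The proof is in Appendix C. For $R=1$ these links carry $c$ and have $C=m$. So neither $\gamma$ in (13) nor $\Gamma_1$ can be replaced by less than $\frac12\log(3m/4)$.

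## V. EXAMPLE

Consider $x_{t+1}=ax_t+u_t+w_t$ with $y_t=z_t=x_t$ and $|a|\ge2$. Here $D_{\inf}=1$ and $\Theta=a^2$. Write the target cost as $D=1+a^2d$ with $d>0$, and define
$$\rho_k=\log\max\big\{1,\ d^{-1/2},\ \min(|a|,\,|a|^kd^{-1/2})\big\}.$$
Then the required profile is $\rho$, up to constants:
$$c_k\ge\rho_k+0.62\ \ \forall k\quad\Longrightarrow\quad\mathcal D(c)\le D\quad\Longrightarrow\quad c_k\ge\rho_k-1.11\ \ \forall k.\tag{15}$$

For the first implication, take $Y_t=\alpha\xi_t+\eta_t$ with standard white Gaussian noise $\eta$ and $\alpha^2=1/d-1/(a^2d+1)$. The actuator's prior and posterior variances are at most $a^2d+1$ and $d$. Hence $u_t=-a\,\mathbb E[x_t\mid Y^t]$ has cost at most $D$. Given $v^{t-k-1}$, the variance of $\xi_t$ is at most $\frac43a^{2k}$. Therefore
$$4^{I_k}\le\min\big\{1+\tfrac43a^{2k}/d,\ a^2+1/d\big\}\le\tfrac73\,4^{\rho_k},$$
and Lemma 4.2 applies.

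For the second implication, take a feasible $P_{k+1}$ and use
$$a^kv_{t-k}+a^{k+1}\xi_{t-k-1}=\xi_t-\sum_{j<k}a^jv_{t-j}.$$
Since $P_{k+1}\preceq P_0\oplus I$, the triangle inequality gives
$$2^{-c_k}\le\sqrt{V_k}\le|a|^{-k}\sqrt{P_0}+\frac2{\sqrt3\,|a|}.$$
For $k=0$ the last term is absent. We may take $P_0$ below any number greater than $d$. Together with $c_k\ge c_0\ge0$, this proves (15).

For instance, let $D=1+|a|$, so that $\rho_0=\frac12\log|a|$ and $\rho_k=\log|a|$ for $k\ge1$. A single link of delay 1 cannot attain this cost at any rate, since its cost is at least $1+a^2$. A single zero-delay link needs about $\log|a|$ bits. By Theorem 4.1, links of delays 0 and 1 with rates $\frac12\log|a|+3.62$ and $\frac12\log|a|$ approach $D$. For large $|a|$, about half of the bits may arrive late, and by (15) the other half may not.

## VI. CONCLUSIONS

LQG control over noiseless paths of unequal constant delay has been studied under average rate constraints and shared randomness. A convex program states how many bits the loop needs by each deadline. For parallel links it determines the rate region up to a logarithmic overhead on the fastest link. For networks with relays it reduces the control problem, with a logarithmic overhead, to the delivery of bits by deadlines.

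The results are most informative when the rates are large compared with these overheads. For one link and a single-input single-output plant, the constant of [5] is better than ours. The codes are time-varying and assume exact arithmetic. Between Theorems 4.1 and 4.3 there remains a factor of two in the coefficient of $\log m$. The profiles that a given relay network carries have not been computed here.

## APPENDIX

### A. Properties of the program (6)

The Schur complement $V_k$ is concave in $P_N$, so $J_k$ is convex. By controllability, $F_N$ has full row rank. Complete it to an invertible matrix. In the new coordinates, $\det P/\det(F_NPF_N^T)$ is a constant times the determinant of a Schur complement. This ratio is therefore log-concave and nondecreasing in $P$. In particular, $J_\infty$ is convex.

For $N\ge2$ we have $F_N=F_{N-1}\oplus I$, and so
$$F_N(P_{N-1}\oplus I)F_N^T=P_{N-2}\oplus I.$$
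Thus the matrix constraint passes from $P_N$ to $P_{N-1}$. Comparing the ratio above at $P_N$ and at $P_{N-1}\oplus I$ gives $J_\infty(P_{N-1})\le J_\infty(P_N)$.

By induction $P_j\preceq P_0\oplus I$, so $J_k(P_j)\ge0$. The entries conditioned on in $V_k(P_{N-1})$ are functions of those conditioned on in $V_k(P_N)$. Hence $V_k(P_N)\preceq V_k(P_{N-1})$. Finally,
$$V_{k+1}(P_N)\preceq V_{k+1}(P_{N-1}\oplus I)=V_k(P_{N-1}).$$
This proves (7).

### B. Proof of Lemma 4.1

Take a minimum cut, and list the words that cross it toward the actuator in the order in which they are read. Everything read on the actuator's side before one of these words is a function of $\Omega$ and the earlier words in the list. By (P1) and the chain rule, the words listed up to time $T-1$ have entropy at most $TC+o(T)$ given $\Omega$. Together with $\Omega$ they determine $Y^{T-1}$. This argument does not depend on the sensor's input, so it also covers Definition 3.2. The left side of (8) is at most $\mathsf H(Y^{T-1}\mid\Omega)$, so $I_k\le C$.

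For parallel links, let $M_{l,s}$ be the word sent on link $l$ at time $s$. Then
$$I(v^t;Y_t\mid Y^{t-1},v^{t-k-1},\Omega)\le\mathsf H(Y_t\mid Y^{t-1},v^{t-k-1},\Omega)\overset{(d)}\le\sum_{l:\,h_l\le k}\mathbb E\,\mathrm{length}(M_{l,t-h_l}).$$
In (d), a word with $h_l>k$ is a function of $(v^{t-k-1},\Omega)$ and contributes nothing. The other words are bounded by (P1). Averaging over $t$ gives $I_k\le c_k$. ∎

### C. Proof of Theorem 4.3

Let the state be the shift register $x_t=(v_t,\dots,v_{t-m+1})$ with $v_t\in\mathbb R^m$. Take $B=0$, $y_t=v_t$, and
$$z_t=u_t-\sum_{l=1}^ma_{t,l},\qquad a_{t,l}=b_l\,v_{t-l+1,l},\qquad b_l^2=4^{lR}(1-4^{-R}).$$
Assumption 3.1 holds with $X=0$ and $\Pi=I_m\oplus0$. Each entry of $v$ occurs in exactly one $a_{t,l}$.

Consider the causal scheme $u_t=Y_t=\sum_la_{t,l}+\eta_t$, with standard white Gaussian noise $\eta$. Its cost is 1, and
$$I_k=\tfrac12\log\Big(1+\sum_{l\le\min(k+1,m)}b_l^2\Big)=c_k.$$
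By Lemma 4.2, $\mathcal D(c)\le1$.

Now take any code with rates $(R+\gamma',R,\dots,R)$. For $1\le l\le m+1$, let $\mathcal G_{t,l}$ consist of $\Omega$, $a^{t-1}$, and the words that are sent by time $t-l+1$ and arrive by time $t$. For $l\le m$ put
$$S_{t,l}=\sum_{j\ge l}a_{t,j},\qquad\delta_{t,l}=I(S_{t,l};\mathcal G_{t,l}\mid\mathcal G_{t,l+1}).$$

Fix $t\ge m-1$. Let $\omega_l=4^{\mathsf h(S_{t,l}\mid\mathcal G_{t,l})}/(2\pi e)$ and $\omega_{m+1}=0$. The variable $a_{t,l}$ is independent of $\mathcal G_{t,l+1}$ and $(a_{t,j})_{j>l}$ jointly. So (P3) gives $\omega_l\ge4^{-\delta_{t,l}}(\omega_{l+1}+b_l^2)$, a recursion of the type used in [8]. Since $u_t$ is a function of $\mathcal G_{t,1}$, (P2) yields
$$\mathbb Ez_t^2\ge\omega_1\ge\sum_{l=1}^mb_l^2\,4^{-(\delta_{t,1}+\dots+\delta_{t,l})}.\tag{16}$$

By the chain rule,
$$\sum_{j\le l}\delta_{t,j}\le I(a_t;\mathcal G_{t,1}\mid\mathcal G_{t,l+1})=\sum_MI(a_t;M\mid\mathcal G_{t,l+1},\ \text{words read before }M).$$
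The sum runs over the words sent after time $t-l$ that arrive by time $t$. All of them travel on links $1,\dots,l$.

Fix such a word $M$. The conditioning in its term for time $t+1$ contains both $a_t$ and the conditioning for time $t$. Its terms therefore sum, over $t$, to at most $\mathsf H(M\mid\Omega,\text{ words read before }M)$. By (P1), this is at most the expected length of $M$. Hence the time average of $\sum_{j\le l}\delta_{t,j}$ has upper limit at most $lR+\gamma'$.

Applying Jensen's inequality to (16) shows that the cost is at least
$$\sum_{l=1}^mb_l^2\,4^{-lR-\gamma'}=m(1-4^{-R})\,4^{-\gamma'}.\qquad∎$$
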